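# Approximate Lexicographic Scheduling and the Limits of Vectorial Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

A lexicographically optimal (LexOpt) schedule on identical machines minimizes the greatest machine completion time, then the second greatest, and so on. Letsios, Mistry and Misener use these schedules for robust planning. They compute them by branch-and-bound with *vectorial bounds*, i.e. componentwise bounds on the sorted completion times. We ask how accurate efficiently computable vectorial bounds can be.

For the whole vector, the threshold is $3/2$. Upper and lower bounds within ratio $3/2+\varepsilon$ are computable in polynomial time, while ratio $3/2-\varepsilon$ is strongly NP-hard. For the first $k$ components, we obtain ratio $1+\varepsilon$ in time $2^{k\cdot 2^{\tilde O(1/\varepsilon)}}$ times a polynomial. Under the Exponential Time Hypothesis, a factor $2^{k\cdot 2^{\Omega(1/\varepsilon)}}$ is necessary for every $k\ge2$. Thus, the cost of accuracy is singly exponential for the makespan, but doubly exponential for the very next component.

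## 1. Introduction

In the makespan problem $P||C_{\max}$, $n$ jobs are assigned to $m$ identical machines so that the last machine completes as early as possible. Letsios, Mistry and Misener [16] show that the choice among optimal schedules matters under uncertainty. If job assignments are kept after one perturbation, an arbitrary optimal schedule may lose a factor $\Omega(m)$, whereas a LexOpt schedule loses at most a factor 2. They compute LexOpt schedules exactly, pruning a search tree with vectorial bounds, and they note that strong bounding techniques are lacking.

We investigate how well the LexOpt completion times $C_1^*\ge\dots\ge C_m^*$ can be bounded without solving the problem. Rounding the input, the standard tool for $P||C_{\max}$, fails because these values are discontinuous. Consider three machines and processing times $4+\eta,3,3,2,2,2$, a variant of a well-known example (cf. [1]). The LexOpt vector is $(6,5,5)$ for $\eta=0$, but $(6,6,4+\eta)$ for small $\eta>0$.

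**Performance Guarantee.** A *$\rho$-enclosure* of $C_i^*$ is a pair of numbers with
$$L_i\le C_i^*\le U_i\le\rho L_i.$$
Enclosures of all components form vectorial lower and upper bounds, in the sense of [16], at the root of the search tree. We seek the best ratio $\rho$ and the time needed to attain it.

**Related Work.** The first component is well understood. It can be approximated within $1+\varepsilon$ in time $2^{\tilde O(1/\varepsilon)}$ plus a polynomial [14], which is essentially optimal under the Exponential Time Hypothesis (ETH) [2]. A LexOpt schedule is a pure Nash equilibrium. So the price of anarchy $1.7$ for machine covering [3] and the approximation scheme of [20] imply a $(1.7+\varepsilon)$-enclosure of the last component. Approximation schemes for norms of the load vector [1] do not control its individual components.

The closest techniques come from scheduling with bounded migration. Sanders, Sivadasan and Skutella [17] and Skutella and Verschae [18] show that rounded, lexicographically optimized schedules can absorb a job with $2^{\tilde O(1/\varepsilon)}$ changes. Lemma 6 below is a statement of this kind for exact, unrounded LexOpt schedules. Deppert, Fischer, Mathwieser and Verschae [4] prove that migration $2^{\Omega(1/\varepsilon)}$ is necessary. Section 5 shares two ideas with their construction: a digit encoding with one long job per machine, and a change that doubles from level to level. Their result concerns the distance between schedules. Ours concerns running time, and it must keep all but $k-1$ machines well below the makespan in one of two competing schedules.

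**Lexicographic Approximation.** Kleinberg, Rabani and Tardos [15] study coordinatewise approximation of fair allocations. Henzinger et al. [11] and Hartman et al. [10] consider componentwise closeness to a general lexicographic optimum. Because the optimum is unstable, they adopt other notions of approximation. We are not aware of an earlier approximation threshold for the LexOpt vector of $P||C_{\max}$, or of an approximation scheme for $C_2^*$.

**Contributions and Paper Organization.** Section 2 gives definitions and basic properties. Section 3 proves that the threshold for the whole vector is $3/2$. It also shows that a *schedule* within $\sqrt{3/2}+\varepsilon$ of LexOpt in every component can be found in polynomial time, while $7/6-\varepsilon$ is NP-hard. Section 4 develops an approximation scheme for the first $k$ components. Section 5 shows that, under ETH, its running time is optimal up to a factor $O(\log^2(1/\varepsilon))$ in the top exponent. Section 6 concludes. Proofs omitted from the main text are in the appendices.

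## 2. Problem Definitions

This section defines the problem (Section 2.1) and collects the tools that we use (Section 2.2).

### 2.1 LexOpt Scheduling Problem

An instance $I=(m,\mathcal J)$ has $m$ machines and jobs $J_1,\dots,J_n$ with positive integer processing times, or *lengths*, $p_1\ge\dots\ge p_n$. Its binary encoding has size $|I|$. We assume $n>m$, since otherwise every job gets its own machine. The *load* of a machine is its completion time.

For a schedule $S$, let $\vec C(S)=(C_1(S),\dots,C_m(S))$ list the loads in non-increasing order. A schedule $S^*$ is *LexOpt* if this vector is lexicographically minimal, and we write $C_i^*=C_i(S^*)$. Throughout, $0<\varepsilon\le1/2$.

**Definition 1.** Two schedules $S$ and $S'$ on $m$ machines *agree above* $\theta$ if $\max\{C_i(S),\theta\}=\max\{C_i(S'),\theta\}$ for all $i$.

### 2.2 Basic Properties

Lemma 1 is essentially the optimal substructure property of [16, Lemma 5].

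**Lemma 1.** *Every LexOpt schedule has the following properties.*

1. *Its restriction to any set of machines is LexOpt for the jobs on these machines.*
2. *If $J_j$ is on a machine of load $C$, then $C-p_j\le C_m^*$.*
3. *If $J_j$ and $J_{j'}$ are on machines of loads $C>C'$, respectively, then $p_j-p_{j'}\notin(0,C-C')$.*

Since $n>m$, Lemma 1.2 gives $C_m^*\ge1$. Lemma 2 lets us certify exact LexOpt values with approximate schedules.

**Lemma 2.** *A schedule $S$ for $(m,\mathcal J)$ agrees with $S^*$ above $\theta$ in each of the following cases.*

1. *$S$ agrees above $\theta$ with a LexOpt schedule for $(m,\mathcal J')$, where $\mathcal J'\subseteq\mathcal J$.*
2. *$\vec C(S)\le_{\rm lex}\vec C(S')$ for a schedule $S'$ that agrees with $S^*$ above $\theta$.*

**Lemma 3.** *A LexOpt schedule for $q$ of the jobs on at most $m$ machines is computable in time $3^q|I|^{O(1)}$.*

We also use the following published results.

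- A $(1+\delta)$-approximate schedule for $P||C_{\max}$ is computable in time $2^{O(\delta^{-1}\log^4\delta^{-1})}+|I|^{O(1)}$ [14]. We call this algorithm $\mathcal A_\delta$.
- Makespan minimization on machines with different speeds has a polynomial-time approximation scheme [12].
- (Steinitz lemma [9].) Finitely many vectors in $[-\Delta,\Delta]^D$ with sum zero can be ordered so that all partial sums lie in $[-D\Delta,D\Delta]^D$.
- Under ETH, there is $\alpha>0$ such that 3-SAT with $\mu$ clauses cannot be decided in time $2^{\alpha\mu}\mu^{O(1)}$ [13].

## 3. Vectorial Bounds for All Components

This section presents a bounding algorithm (Section 3.1), a matching hardness result (Section 3.2), and the consequences for computing schedules (Section 3.3).

### 3.1 Bounding Algorithm

The idea is that loads above $\frac32C_m^*$ come from a fixed pairing of long jobs, so they can be computed exactly.

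Given a guess $t>0$ for $C_m^*$, call a job *huge* if $p_j>t$, *big* if $t/2<p_j\le t$, and *small* otherwise. Let $\mathcal J_t$ consist of the $n_H$ huge and $n_B$ big jobs. A machine is *tall* if its load exceeds $3t/2$. The *folding* of at most $2m$ jobs pads them with zeros to $2m$ numbers and assigns the $i$-th greatest and the $i$-th smallest to machine $i$.

> **Algorithm 1: Test of a guess $t$**
>
> 1. If $2n_H+n_B>2m$, reject.
> 2. Compute the folding $P$ of $\mathcal J_t$ and keep its tall machines. If all machines are tall, reject.
> 3. Schedule all remaining jobs on the remaining machines with $\mathcal A_\delta$.
> 4. If these machines complete by $\theta=(1+\delta)\,3t/2$, accept and return the combined schedule $S$. Otherwise, reject.

**Lemma 4.** *The folding is lexicographically minimal among schedules with at most two jobs per machine. If $2n_H+n_B\le2m$, then $P$ is LexOpt for $(m,\mathcal J_t)$.*

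**Lemma 5.** *Algorithm 1 accepts every $t\ge C_m^*$.*

**Proof.** By Lemma 1.2, removing any job from a machine of $S^*$ leaves load at most $t$. Hence, a huge job is alone, two big jobs on a common machine have no further company, and a machine with a small job is not tall. In particular, $2n_H+n_B\le2m$.

Describe each machine of $S^*$ by the pair $(x,y)$, $x\ge y\ge0$, of the lengths of its jobs in $\mathcal J_t$, padded with zeros. The machine is tall exactly when $x+y>3t/2$.

*Claim: if $(x,y)$ is tall, then no machine $M$ has a pair $(u,v)$ with $u<x$ and $v<y$.*

Suppose otherwise. Then $y>0$, so $x$ and $y$ are big. If $v>0$, then $M$ holds only $u$ and $v$. The assignment $\{x,v\},\{u,y\}$ then contradicts Lemma 1.1.

Let $v=0$. If the load of $M$ exceeds $t$, then $M$ has a small job, which we move to a least loaded machine. This is a third machine, and its load remains at most $3t/2$. In either case, $M$ now has load at most $t$.

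- If $u>0$, the small jobs on $M$ have total length below $t/2$. Put them with $x$, and put $u$ with $y$.
- If $u=0$, list scheduling splits the jobs on $M$ into two groups whose lengths differ by at most $t/2$. The shorter has length at most $t/2$, and the longer at most $3t/4<x$. Put the shorter with $x$ and the longer with $y$.

All machines involved now have load below $x+y$, contradicting Lemma 1.1. This proves the claim.

Fix a tall pair $(x,y)$ and any other pair $(u,v)$. The claim also excludes $u>x,\ v>y$, because $(u,v)$ would then be tall. Therefore, either $u\ge x\ge y\ge v$ or $x\ge u\ge v\ge y$. So the $2m$ numbers can be sorted with $x$ and $y$ in symmetric positions. That is, $(x,y)$ is a pair of the folding, and deleting it leaves the folding of the other numbers.

Repeating this argument, $P$ consists of the tall pairs of $S^*$ and the folding of the remaining numbers. The latter has no tall pair, by Lemma 4. Thus, $P$ and $S^*$ have the same tall machines, up to exchanging jobs of equal length. The other machines of $S^*$, of which there is at least one, complete the remaining jobs by $3t/2$. Hence, Algorithm 1 accepts. ∎

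**Theorem 1.** *For every fixed $\varepsilon$, $(3/2+\varepsilon)$-enclosures of all of $C_1^*,\dots,C_m^*$ are computable in polynomial time.*

**Proof.** Set $\delta=2\varepsilon/3$ and regard $t=0$ as rejected. The guess $\sum_jp_j$ is accepted. Bisection finds an integer $t$ such that $t$ is accepted and $t-1$ is rejected. This requires no monotonicity. By Lemma 5 and integrality, $C_m^*\ge t$.

The schedule $S$ returned for $t$ agrees with $P$ above $\theta$. By Lemmas 4 and 2.1, it agrees with $S^*$ above $\theta$. If $C_i(S)>\theta$, return $L_i=U_i=C_i(S)$. Otherwise, return $L_i=t$ and $U_i=\theta$. ∎

### 3.2 Tightness

**Theorem 2.** *For every fixed $\varepsilon$, computing a $(3/2-\varepsilon)$-enclosure of $C_m^*$ is strongly NP-hard.*

**Proof.** The strongly NP-complete 3-Partition problem [7] asks whether integers $a_1,\dots,a_{3N}$ with sum $NB$ can be split into triples of sum $B$. Let $e_j=2(3a_j-B)$. In a yes-instance, the $e_j$ split into triples of sum 0. In a no-instance, every split has a triple of sum at least 2.

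Fix integer constants $r\ge1$ and $\kappa\ge100$. Set $E=1+\max_j|e_j|$, $A=5E$, $Q=\kappa A$ and $T=6rQ$. A job with *coarse part* $s$ and *fine part* $f$ has length $sQ+f$. We use $m=N+4r^2+1$ machines and the following jobs.

| Job | Copies | Coarse part | Fine part |
|---|---|---|---|
| item $j$, for $1\le j\le3N$ | 1 | $2r$ | $e_j$ |
| $z$ | 2 | $2r$ | $-A$ |
| $x$ | 1 | $2r$ | $2A$ |
| $g$ | 1 | $4r$ | $A+1$ |
| $\ell_s$, for $2r<s<4r$ | $4r+2$ | $s$ | 0 |

Consider the schedule consisting of $\{g\}$, $\{x,z,z\}$, $N$ arbitrary item triples, and $4r^2-1$ pairs $\{\ell_s,\ell_{6r-s}\}$. Its makespan is at most $T+3E$. Hence, each machine of $S^*$ has at most three jobs, fine load in $[-6A,6A]$, and coarse load at most $6r$. Define the *deficit* of a machine as $6r$ minus its coarse load. The deficits are non-negative and sum to $2r$.

*Yes-instances.* With suitable triples, the above schedule has makespan $T$. Job $g$ and any other job have total length at least $T+1$. So $g$ is alone in $S^*$, and its machine has deficit $2r$.

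*No-instances.* Assume for contradiction that $g$ is alone in $S^*$. Every other machine then has deficit 0, so it holds three jobs of coarse part $2r$ or a pair $\{\ell_s,\ell_{6r-s}\}$. Job $x$ is with both copies of $z$, since otherwise its machine has fine load at least $A-E>3E$. Thus, the items form $N$ triples, and some triple $\{u,v,w\}$ has load at least $T+2$. Replace
$$\{g\},\ \{x,z,z\},\ \{u,v,w\},\ \{\ell_{3r},\ell_{3r}\}\quad\text{by}\quad\{g,z\},\ \{z,v,w\},\ \{x,\ell_{3r}\},\ \{u,\ell_{3r}\}.$$
The greatest new load is $T+1$, contradicting Lemma 1.1. So $g$ is not alone.

Next, suppose that a machine has deficit at least 2. Its coarse load lies in $[4r,6r-2]$, so it holds exactly two jobs. Take one of them, with coarse part $s\in[2r,4r-2]$. At most $2r$ machines have positive deficit, and they hold at most $4r$ jobs. Hence, some copy of $\ell_{s+1}$ is on a machine of deficit 0. Swapping it with the chosen job makes both coarse loads at most $6r-1$, again contradicting Lemma 1.1. Therefore, every deficit is at most 1.

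We have shown that $C_m^*\le4rQ+6A$ for yes-instances and $C_m^*\ge(6r-1)Q-6A$ for no-instances. The ratio exceeds $3/2-\varepsilon$ when $r$ and $\kappa$ are large enough. ∎

### 3.3 Componentwise Approximate Schedules

**Corollary 1.** *For fixed $\varepsilon$, a schedule $S$ with $C_i(S)\le\rho\,C_i^*$ for all $i$ is computable in polynomial time when $\rho=\sqrt{3/2}+\varepsilon$. The task is strongly NP-hard when $1\le\rho<7/6$.*

**Proof.** Run the algorithm of Theorem 1 with a small $\delta$, obtaining $t\le C_m^*$ and $U_i=\max\{C_i^*,\theta\}$. Choose a rational $\sigma$ slightly above $\sqrt{\theta/t}$. For $q=0,\dots,m$, give machine $i$ speed $U_i$ if $i\le q$, and speed $\sigma t$ otherwise. Apply [12] with accuracy $\delta$, and select the least $q$ for which the makespan found is at most $1+\delta$.

Let $q^*$ count the components $C_i^*>\sigma t$. Schedule $S^*$ shows that $q\le q^*$. Hence, $U_i\le\sigma C_i^*$ for $i\le q$, while $\sigma t\le\sigma C_i^*$ for all $i$. So machine $i$ receives total length at most $(1+\delta)\sigma C_i^*$. These bounds are non-increasing in $i$ and therefore remain valid after sorting.

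For hardness, use the construction of Theorem 2 with $r=1$. The coarse loads $c_i$ of $S^*$ are $(6,\dots,6,4)$ for yes-instances and $(6,\dots,6,5,5)$ for no-instances. If $\rho<7/6$ and $\kappa$ is large, then $C_i(S)<(c_i+1)Q-6A$. So the $i$-th machine of $S$ has at most three jobs and coarse load at most $c_i$. The coarse totals are equal, hence equality holds for every $i$, and $S$ reveals the answer. ∎

## 4. Approximation Scheme for the First $k$ Components

This section proves two structural lemmas (Section 4.1) and derives the scheme (Section 4.2). Let $\delta=1/\lceil10/\varepsilon\rceil$.

### 4.1 Structural Properties

Lemma 6 can be read as a robustness statement. After a few job cancellations, only boundedly many machines of a LexOpt schedule are noticeably above the new optimum. The Steinitz argument in its proof follows [6].

**Lemma 6.** *There is an explicit integer $G=2^{O(\delta^{-1}\log^2\delta^{-1})}$ with the following property. Suppose that, after cancelling $\ell\ge1$ jobs, the remaining jobs have a schedule $S'$ of makespan at most $c$, where $c>0$. Then at most $\ell G$ machines of $S^*$ have load above $(1+4\delta)c$.*

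**Proof.** Scale so that $c=1$. We will have $G\ge2$, so assume $m\ge2\ell$. At least $m/2$ machines of $S^*$ hold no cancelled job, and their total load is at most $m$. Hence, $C_m^*\le2$. Every remaining job has length at most 1. By Lemma 1.2, the restriction $\bar S$ of $S^*$ to the remaining jobs has makespan at most 3.

Call a remaining job *short* if its length is at most $\delta$, and *long* otherwise. Round long jobs up to numbers $\delta(1+\delta)^q$, $q\in\mathbb N$. There are $O(\delta^{-1}\log\delta^{-1})$ possible rounded lengths. Let $D$ be their number plus 2.

Let $s_i$ and $s_i'$ be the total length of short jobs on machine $i$ in $\bar S$ and $S'$, respectively. Set $a_i=\lceil s_i/\delta\rceil$. Since $\sum_is_i=\sum_is_i'$, we can choose integers $0\le a_i'\le\lceil s_i'/\delta\rceil+1$ with $\sum_ia_i'=\sum_ia_i$.

Represent machine $i$ of $\bar S$ by the vector $v_i\in\mathbb Z^D$ listing $1$, $a_i$, and its number of long jobs of each rounded length. Define $v_i'$ likewise for $S'$. All entries are at most $\Delta=3/\delta$, and the family $v_1,\dots,v_m,-v_1',\dots,-v_m'$ sums to zero.

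Partition this family into minimal non-empty zero-sum *groups*, and order each group by the Steinitz lemma. By minimality, the non-empty partial sums of a group are distinct. So each group has at most $G=(2D\Delta+1)^D$ members.

At most $\ell$ groups contain a machine that holds a cancelled job in $S^*$. Consider any other group. By the first coordinate, it contains equally many machines of $\bar S$ and of $S'$, say $\nu$. Reassign the long jobs on its $\bar S$-machines according to the counts of its $S'$-machines. Every load is then at most $1+\delta$. The total length of the jobs on these machines, including the short ones, is at most
$$\sum_{i}\big((1+\delta)(1-s_i')+\delta a_i'\big)\le\nu(1+3\delta),$$
where $i$ ranges over the $S'$-machines of the group. Adding the short jobs by list scheduling therefore gives makespan at most $1+4\delta$. By Lemma 1.1, these machines satisfy the same bound in $S^*$. ∎

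When $m$ is small, we follow Graham [8] and schedule the longest jobs optimally and the others greedily. Only $O(m/\delta)$ jobs need exact treatment, even for the last component.

**Lemma 7.** *$(1+\varepsilon)$-enclosures of all components are computable in time $2^{O(m/\varepsilon)}|I|^{O(1)}$.*

**Proof.** Let $q=m(4/\delta+1)$. If $n\le q$, apply Lemma 3. Otherwise, compute a LexOpt schedule for $J_1,\dots,J_q$ and extend it to a schedule $S$ by list scheduling. Let $p=p_{q+1}$ and $\theta=C_m(S)+p$. Every machine receiving an additional job completes by $\theta$. By Lemma 2.1, $S$ agrees with $S^*$ above $\theta$. The two schedules have equal total load, so
$$\sum_i\max\{\theta-C_i^*,0\}=\sum_i\max\{\theta-C_i(S),0\}\le mp.\tag{1}$$

Assume for contradiction that $C_m^*<(1-\delta)\theta$. By Lemma 1.2, $S^*$ places every job of length at most $\delta\theta/2$ on a machine of load at most $(1-\delta/2)\theta$. By (1), there are at most $2mp/(\delta\theta)$ such machines. Their total load is at most $2mp/\delta$, so they hold at most $2m/\delta$ jobs of length at least $p$.

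Again by Lemma 1.2, each machine holds at most $2/\delta+1$ jobs longer than $\delta\theta/2$. In total, at most $q$ jobs have length at least $p_{q+1}$, which is false.

Hence, each $C_i^*$ is either known exactly from $S$ or lies in $[(1-\delta)\theta,\theta]$. ∎

### 4.2 Algorithm Description

Let $2\le k\le m$ and $R=(k-1)G$. For $m>R$, Algorithm 2 identifies a small set $K$ containing all jobs on the most loaded machines of some LexOpt schedule.

> **Algorithm 2: Bounds for the first $k$ components, for $m>R$**
>
> 1. Apply $\mathcal A_\delta$ to $J_k,\dots,J_n$ on $m$ machines. Let $c$ be the resulting makespan.
> 2. For $q=1,\dots,1/\delta-1$, let *class* $q$ contain the jobs with length in $(q\delta c,(q+1)\delta c]$.
> 3. Let $K$ contain $J_1,\dots,J_{k-1}$ and the $2R/\delta$ jobs of greatest index in each class (the whole class if it is smaller).
> 4. For every $A\subseteq K$ and $1\le r\le R$, and for $(A,r)=(\emptyset,0)$, form a candidate. It schedules $A$ lexicographically optimally on $r$ machines, and $\mathcal J\setminus A$ with $\mathcal A_\delta$ on the others.
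> 5. Let $S$ be a lexicographically smallest candidate, and let $\theta=(1+\delta)(1+5\delta)c$.
> 6. For $i\le k$, return $L_i=U_i=C_i(S)$ if $C_i(S)>\theta$. Otherwise, return $L_i=c/(1+\delta)$ and $U_i=\theta$.

**Theorem 3.** *$(1+\varepsilon)$-enclosures of $C_1^*,\dots,C_k^*$ are computable in time*
$$2^{\,k\cdot2^{O(\varepsilon^{-1}\log^2\varepsilon^{-1})}}\cdot|I|^{O(1)}.$$

**Proof.** If $m\le R$, use Lemma 7. Otherwise, use Algorithm 2. Since $|K|\le k+2R/\delta^2$, Lemma 3 gives the running time. The ratio of the returned bounds is at most $(1+\delta)^2(1+5\delta)\le1+10\delta\le1+\varepsilon$. It remains to show that they are valid.

*Step 1: $c/(1+\delta)\le C_k^*$.* Remove one job from each of the $k-1$ most loaded machines of $S^*$. By Lemma 1.2, the makespan becomes at most $C_k^*$. The $i$-th longest remaining job has length at least $p_{k-1+i}$. So $J_k,\dots,J_n$ can also be scheduled within $C_k^*$.

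*Step 2: the set $K$.* Permute jobs of equal length in $S^*$ so that, among them, machine load is non-decreasing in the job index. Call a machine *low* if its load is at most $(1+4\delta)c$, and *high* if its load exceeds $(1+5\delta)c$. We show that $K$ contains every job on a high machine.

By Lemma 6, at most $R<m$ machines are not low. Hence, $C_m^*\le(1+4\delta)c$. By Lemma 1.2, all jobs on high machines are longer than $\delta c$, and every machine holds at most $1/\delta+5\le2/\delta$ jobs longer than $\delta c$. So the machines that are not low hold at most $2R/\delta$ such jobs.

Let $J_j$ be on a high machine. If $p_j>c$, then $j<k$ and $J_j\in K$. Otherwise, $J_j$ belongs to a class. Consider a job $J_{j'}$ of that class with $j'>j$. If $p_{j'}=p_j$, then $J_{j'}$ is on a high machine. If not, then $0<p_j-p_{j'}<\delta c$, and Lemma 1.3 shows that its machine is not low. Therefore, $J_j$ is among the last $2R/\delta$ jobs of its class, i.e. $J_j\in K$.

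*Step 3: the best candidate.* Let $r$ be the number of high machines and $A\subseteq K$ their jobs. By Lemma 1.1, the candidate for $(A,r)$ reproduces the loads of the high machines. Its other machines complete by $\theta$. So this candidate agrees with $S^*$ above $\theta$, and by Lemma 2.2 so does $S$. Together with Step 1, this validates the output. ∎

## 5. Doubly Exponential Lower Bound

This section introduces two auxiliary problems (Section 5.1), describes the reduction (Section 5.2), and derives the lower bound (Section 5.3).

The reduction produces an instance with an easily found schedule in which fewer than $k$ machines are close to the makespan. Improving this makespan by one unit brings about $k\cdot2^{\Omega(1/\varepsilon)}$ machines close to it, and is possible only if a hard problem on these machines is feasible. An estimate of $C_k^*$ tells which case occurs.

### 5.1 Auxiliary Problems

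**Definition 2.** A *token system* has $D+1$ consecutively indexed *pools* of tokens and a set of *hosts*. Tokens have non-negative integer weights. Each host has a non-negative integer capacity and a *demand*, which is a list of at most four pool indices that pairwise differ by at most 1. Each pool contains exactly as many tokens as are demanded from it.

An *allocation* distributes the tokens according to the demands. The *excess* of a host is the weight it receives minus its capacity.

**Lemma 8.** *Consider a token system whose weights and capacities are at most an integer $\Lambda\ge1$, and let $T=66(4D+1)\Lambda$. In polynomial time, one can construct a scheduling instance for which $(C_1^*-T,\dots,C_m^*-T)$ is the lexicographically smallest non-increasing excess vector of an allocation.*

The *Triple Packing* problem has $3N$ non-negative integer items and non-negative integer bounds $b_1,\dots,b_N$. It asks whether the items can be split into $N$ triples so that triple $v$ has sum at most $b_v$.

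**Lemma 9.** *Given a 3-SAT formula with $\mu$ clauses and any $N\ge10\mu$, an equivalent Triple Packing instance with $N$ triples is computable in time $N^{O(1)}$.*

### 5.2 Reduction Description

Let $k\ge2$ and $d\ge3$ be integers. Set $h=\max\{1,\lfloor(k-3)/2\rfloor\}$ and $N=h2^d$. Then $k/6\le h\le k$ and $N\ge k$. Consider a Triple Packing instance with $N$ triples. Let $F$ be 1 plus the sum of all its items and bounds, and let $W=(2h+1)F$. We build a token system with three kinds of hosts.

**Relays.** For $0\le s\le2d$, pool $s$ has $n_s=h2^{\lceil s/2\rceil}$ *light* tokens of weight 0 and $n_s$ *heavy* tokens. Heavy tokens weigh $4W$ if $s$ is even and $2W$ if $s$ is odd.

For $1\le s\le2d$, there are $n_{s-1}$ relays of level $s$, each with capacity $5W$. Each demands one token from pool $s-1$. From pool $s$, it demands two tokens if $s$ is odd and one if $s$ is even.

**Terminals.** Pool $2d+1$ contains the items. Terminal $v\in\{1,\dots,N\}$ has capacity $4W+b_v$. It demands one token from pool $2d$ and three items.

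**Triggers.** If $k\le4$, there is one trigger. It has capacity $4W-1$ and demands one token from pool 0.

If $k\ge5$, we add three pools. Pool $-3$ has weights $0$ and $2hF$. Pool $-2$ has weights $0,2F,\dots,2hF$. Pool $-1$ has $h$ tokens of weight 0 and $h$ of weight $2F$. The table lists the triggers and two ways of serving them.

| Trigger | Demand | Capacity | Weights in mode I | Weights in mode II |
|---|---|---|---|---|
| $H$ | $-3$ | $2hF-1$ | $0$ | $2hF$ |
| $H_0$ | $-3,-2$ | $(2h+1)F$ | $2hF,\ 0$ | $0,\ 2hF$ |
| $H_j$, $1\le j\le h$ | $-2,-1$ | $(2j+1)F$ | $2jF,\ 0$ | $2(j-1)F,\ 2F$ |
| $H_j'$, $1\le j\le h$ | $-1,0$ | $4W+F$ | $2F,\ 0$ | $0,\ 4W$ |

In both cases, there are at most $k-1$ triggers, and they demand $h$ tokens from pool 0. They have two further properties.

- **(T1)** They can be served without positive excess, and every way of doing so uses the $h$ light tokens of pool 0.
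- **(T2)** They can be served using the $h$ heavy tokens of pool 0, so that one has excess 1 and all others have excess $-F$.

Both are immediate for $k\le4$. For $k\ge5$, consider the hosts in the order $H,H_0,H_1,\dots,H_h,H_1',\dots,H_h'$. Avoiding positive excess forces mode I on each in turn, which gives (T1). Mode II gives (T2).

Apply Lemma 8 with $\Lambda=5W$ and $D\le2d+4$. Then $T\le330(8d+17)W\le4620\,dW$.

**Lemma 10.** *If the Triple Packing instance is feasible, then $C_k^*>T-F$. Otherwise, $C_k^*\le T-W$. A $(1+\frac1{7000d})$-enclosure of $C_k^*$ distinguishes the two cases.*

**Proof.** We first show a propagation property. Suppose that no trigger or relay has positive excess. By (T1), every level-1 relay receives a heavy token from pool 0. A relay cannot receive heavy tokens from both of its pools, because $6W>5W$. So the level-1 relays take exactly the light tokens of pool 1. By induction on the level, every terminal receives a heavy token from pool $2d$.

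A terminal $v$ with a heavy token has excess equal to its item sum minus $b_v$, which is greater than $-F$. A terminal with a light token has excess below $F-4W\le-W$.

Hence, an allocation without positive excess yields a feasible packing. Conversely, a feasible packing yields such an allocation: serve the triggers as in (T1), and give every level-$s$ relay a heavy token from pool $s-1$ and light tokens from pool $s$.

*Case 1: the packing instance is feasible.* A lexicographically smallest allocation has no positive excess. By propagation, all $N\ge k$ terminals have excess above $-F$. So $C_k^*>T-F$.

*Case 2: the packing instance is infeasible.* Every allocation has a host of excess at least 1. Consider the allocation that serves the triggers as in (T2), gives every level-$s$ relay a light token from pool $s-1$ and heavy tokens from pool $s$, and gives light tokens to the terminals. One host has excess 1, and all others have excess at most $-F$. A lexicographically smallest allocation must therefore have this property too.

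In that allocation, the host of excess 1 is not a terminal. Otherwise, propagation would give all $N\ge2$ terminals excess above $-F$. So every terminal has excess at most $-F$. It therefore holds a light token and has excess below $-W$.

The excess of a relay is an odd multiple of $W$ and is at most $1<W$, so it is at most $-W$. Only the at most $k-1$ triggers can have excess above $-W$. Thus, $C_k^*\le T-W$.

Finally, $W\ge3F$ gives
$$\frac{T-F}{T-W}>1+\frac{2W/3}{T}>1+\frac1{7000d}.\qquad∎$$

### 5.3 Running Time Consequences

**Theorem 4.** *Assume ETH and let $\gamma=1/14000$. No algorithm computes a $(1+\varepsilon)$-enclosure of $C_k^*$ in time $2^{k\cdot2^{\gamma/\varepsilon}}|I|^{O(1)}$. This holds (i) for every fixed $k\ge2$, with $\varepsilon$ in the input, and (ii) for every sufficiently small fixed $\varepsilon$, with $k$ in the input.*

**Proof.** Consider a formula with $\mu$ clauses, where $\mu$ is large. In case (i), take the least $d$ with $k2^d\ge60\mu$ and set $\varepsilon=1/(7000d)$. In case (ii), set $d=\lfloor1/(7000\varepsilon)\rfloor$ and take the least $k$ with $k2^d\ge60\mu$.

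In both cases, $k\ge2$, $d\ge3$ and $10\mu\le N\le k2^d\le120\mu$. By Lemmas 9 and 10, the assumed algorithm decides the formula on an instance of size $\mu^{O(1)}$. Since $\gamma/\varepsilon\le(d+1)/2$,
$$k\cdot2^{\gamma/\varepsilon}\le170\,\mu\,2^{-d/2}.$$
This is at most $\alpha\mu$ once $d$ exceeds a constant. That happens for large $\mu$ in case (i) and for small $\varepsilon$ in case (ii), contradicting ETH. ∎

**Corollary 2.** *Enclosing the first $\min\{m,k(n)\}$ components admits a polynomial-time approximation scheme if $k(n)=O(\log n)$. Under ETH, it admits none if $k(n)=\omega(\log n)$.*

**Proof.** The first statement follows from Theorem 3. For the second, apply the reduction with $d=3$ and $k=8\mu$. For a constant $\beta>0$, add hosts with empty demand and capacity $W$ until $n=\lceil2^{\beta\mu}\rceil$. Their excess is always $-W$, so Lemma 10 remains valid. For large $\mu$, we have $k(n)\ge8\mu$. An approximation scheme would thus decide the formula in time $2^{O(\beta\mu)}$, contradicting ETH for small $\beta$. ∎

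## 6. Conclusion

Although the LexOpt vector is discontinuous in the processing times, its approximability has a simple description. Polynomial time yields vectorial bounds with ratio arbitrarily close to $3/2$, and no smaller constant is possible unless P = NP. Any fixed accuracy is attainable in polynomial time for logarithmically many leading components. Under ETH, the cost of accuracy is doubly exponential from the second component onwards.

Two gaps remain. The first is the factor $\log^2(1/\varepsilon)$ in the top exponent between Theorems 3 and 4. The second is the best componentwise ratio for schedules, which Corollary 1 places between $7/6$ and $\sqrt{3/2}$. In addition, our algorithms bound the root of a search tree. Extending them to nodes with fixed job assignments is a natural next step.

## Appendix A. Properties of LexOpt Schedules

**Proof of Lemma 1.** The order of two sorted vectors is decided by the greatest value whose multiplicities differ. Inserting the same numbers into both therefore preserves their order. So an improvement on a subset of machines improves the whole schedule, which proves part 1.

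If part 2 fails, move $J_j$ to a least loaded machine. If part 3 fails, swap $J_j$ and $J_{j'}$. In each case, the greater of the two affected loads decreases, contradicting part 1. ∎

**Proof of Lemma 2.** Let $\vec x\le_{\rm lex}\vec y\le_{\rm lex}\vec z$ be non-increasing vectors, where $\vec x$ and $\vec z$ agree above $\theta$. Suppose that $\vec z$ has $q$ entries above $\theta$. The first $q$ entries of $\vec x$ and $\vec z$ coincide, so $\vec y$ shares them. If $q<m$, then $y_{q+1}\le z_{q+1}\le\theta$. Hence, all three vectors agree above $\theta$.

For part 2, apply this to $\vec C(S^*),\vec C(S),\vec C(S')$. For part 1, let $P$ be the LexOpt schedule for $(m,\mathcal J')$. Deleting jobs from $S^*$ increases no component, so $\vec C(P)\le_{\rm lex}\vec C(S^*)\le_{\rm lex}\vec C(S)$, and the same observation applies. ∎

**Proof of Lemma 3.** By Lemma 1.1, a LexOpt schedule for a job set $A$ on $r$ machines consists of a set $B\subseteq A$ on one machine and a LexOpt schedule for $A\setminus B$ on the other $r-1$. Dynamic programming examines $3^q$ pairs $(A,B)$ for each $r$. ∎

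**Proof of Lemma 4.** Pad every machine with zeros to exactly two numbers. Suppose that a greatest number $a$ and a smallest number $z$ are on different machines, with partners $a'$ and $z'$. Pair $a$ with $z$, and $a'$ with $z'$. Both new loads are at most $a+a'$, and their total is unchanged. So the schedule does not increase lexicographically. Fixing $\{a,z\}$ and repeating proves the first statement.

For the second, give weight 2 to huge jobs and weight 1 to big jobs. Suppose that a LexOpt schedule for $(m,\mathcal J_t)$ has a machine with at least three jobs. The total weight is at most $2m$, so another machine has weight at most 1, and hence load at most $t$. Removing one job from the first machine leaves load above $t$, contradicting Lemma 1.2. Thus, every machine has at most two jobs, and the first statement applies. ∎

## Appendix B. Auxiliary Reductions

**Proof of Lemma 8.** Renumber the pools $0,\dots,D$. Let $Z=6\Lambda$ and $Y=(4D+1)Z$, so that $T=11Y$. Use one machine per host and the following jobs.

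- A token of weight $w$ in pool $s$ becomes a job of length $Y+sZ+w$.
- A host of capacity $b$, whose demand has $\nu$ indices with sum $\sigma$, becomes a job of length $T-\nu Y-\sigma Z-b$.

Every allocation gives a schedule whose loads are $T$ plus the excesses. Its makespan is at most $T+4\Lambda$. It suffices to show that every schedule of makespan at most $T+4\Lambda$ arises in this way.

Host jobs are longer than $T-5Y=6Y$, so each machine holds exactly one. A machine with more than $\nu$ tokens has load at least $T+Y-4DZ-\Lambda=T+5\Lambda$. So no host receives more tokens than it demands. By counting, each receives exactly $\nu$.

If the pool indices of these tokens sum to more than $\sigma$, the load is at least $T+Z-\Lambda=T+5\Lambda$. By counting again, each index sum equals $\sigma$.

Among multisets of $\nu$ integers with sum $\sigma$, the sum of squares is uniquely minimized by the one whose entries pairwise differ by at most 1. This multiset is the demand. The total of the squared indices over all tokens equals the total over all demands. Hence, every host attains its minimum and receives exactly its demand. ∎

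**Proof of Lemma 9.** Replace the occurrences of each variable by separate copies, linked by a cycle of implications [19]. The new formula has at most $3\mu$ variables and $4\mu$ clauses, and each literal occurs at most twice.

We use the graph balancing gadget of [5]. Each literal is a vertex of capacity 2. A clause with $q$ literals is a vertex of capacity $q-1$. Join complementary literals by an edge of weight 2, and join each clause to its literals by edges of weight 1. Add isolated vertices of capacity 0 until there are $N$ vertices. All degrees are at most 3.

The formula is satisfiable exactly when every edge can be charged to one endpoint within the capacities. Given a satisfying assignment, charge each weight-2 edge to its false literal. Charge each weight-1 edge to its literal if that literal is true, and to its clause otherwise. Conversely, given a charging, declare false the literals charged with weight-2 edges. Every clause has an edge charged to one of its literals, and this literal must be true.

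Number the edges $e=1,2,\dots$, and let $w_e$ be their weights. Create items $4^e$ and $4^e+w_e$ for each edge, and pad with zeros to $3N$ items. Set
$$b_v=\mathrm{cap}(v)+\sum_{e\ni v}4^e.$$
A valid charging gives a packing: the charged endpoint of $e$ receives $4^e+w_e$, the other endpoint receives $4^e$, and zeros complete the triples.

Conversely, consider a packing. The terms $4^e$ are multiples of 4, and $\mathrm{cap}(v)\le2$. So the terms $4^e$ in triple $v$ sum to at most $\sum_{e\ni v}4^e$. Summing over $v$ shows that equality holds everywhere. A sum of at most three powers of 4 determines its terms, so triple $v$ contains exactly one item of each incident edge and no other non-zero item. Charging $e$ to the vertex that holds $4^e+w_e$ then respects all capacities. ∎
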